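\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Smoothed Complexity of Multilevel Clustering\\ via Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running time of the standard iteration for Wasserstein barycenters and multilevel clustering, which transports each group of data to the current center and then moves every atom of the center to the mean of the mass it receives. It generalizes Lloyd's K-means algorithm, which stops after polynomially many steps from every initialization once the data are slightly perturbed. We determine how far this guarantee extends. For $m$ groups of $n$ points in $\R^d$, Gaussian noise of size $\sigma$, and centers with uniform weights, the expected number of iterations is at most $(mnd/\sigma)^{O(1+m/d)}$. The exponent is optimal: for $d\ge3$, large $m/d$ and inverse polynomial noise, there are inputs on which, with high probability, some initialization needs $n^{\Omega(m/d)}$ iterations. The smoothed complexity is therefore polynomial exactly when $m=O(d)$. If the groups are first summarized by local clustering, as in multilevel Wasserstein means, it is $2^{n^{\Omega(1)}}$ already for a bounded number of groups, although each level taken alone is polynomial.
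\end{abstract}

\section{Introduction}
Grouped data are often analyzed by treating each group as a probability measure and clustering these measures in a Wasserstein metric \citep{LiWang,Zhuang}. The multilevel Wasserstein means (MWM) method of \citet{Ho} and \citet{Huynh} adds a second level, so that one objective clusters both the points within each group and the groups themselves. Both levels are computed by the free-support barycenter iteration of \citet{Cuturi}, which alternates between optimal transport and averaging. Whether the method is efficient depends on how long this iteration runs, especially in the regime it is designed for, where there are far more groups than dimensions.

The evidence so far consists of experiments and an analogy with K-means. The MWM objective is known to decrease \citep[Theorem 3.1]{Huynh}. There are convergence results for the barycenter iteration with absolutely continuous inputs \citep{Alvarez,Zemel}, and bounds on the quality of its first step \citep{Lindheim}. None of these bounds the number of iterations on discrete data. Much more is known about K-means. Lloyd's algorithm can take exponentially many steps in the plane \citep{Vattani}, but \citet{AMR} proved that a small random perturbation of any data set makes it stop in expected polynomial time, however the centers are initialized. This theorem, in the smoothed model of \citet{Spielman}, is the usual explanation for the speed of K-means; see also \citep{AV,Manthey}. It is natural to expect the same explanation to cover Wasserstein means.

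We show that it does so only when there are few groups and a single level. Our contributions are \textit{(i)} a smoothed upper bound whose exponent is proportional to $1+m/d$, for any number of atoms and of global clusters; \textit{(ii)} a lower bound with the same exponent, which holds whether or not the weights of the center are optimized; and \textit{(iii)} a lower bound $2^{n^{\Omega(1)}}$ for MWM with a bounded number of groups. To our knowledge these are the first smoothed bounds for the barycenter iteration beyond the case of Lloyd's algorithm.

Superpolynomial smoothed lower bounds are known for some other local search methods, such as policy iteration \citep{Christ} and the 3-FLIP heuristic for maximum cut \citep{Michel}. Ours do not come from the hardness of the underlying problem. Barycenters are NP-hard to compute in high dimension and computable in polynomial time in fixed dimension \citep{ABfixed,ABhard}, whereas the iteration turns out to be fast in high dimension and slow in $\R^3$.

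Section~\ref{sec:background} describes the algorithms and the smoothed model. Section~\ref{sec:single} gives the matching bounds for one level, and Section~\ref{sec:multi} treats two levels. Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendices.

\section{Background}\label{sec:background}
The data are points $X_{j,i}\in\R^d$ with $1\le j\le m$ and $1\le i\le n$. Group $j$ has empirical measure $P^j=\frac1n\sum_i\delta_{X_{j,i}}$.

\paragraph{Wasserstein barycenter:}
For $H=\sum_{a=1}^kb_a\delta_{y_a}$, the squared distance $W_2^2(H,P^j)$ is the minimum of $\sum_{a,i}\Pi_{ai}\|y_a-X_{j,i}\|^2$ over nonnegative matrices $\Pi$ with row sums $b_a$ and column sums $1/n$. These matrices are called plans. A plan is \emph{basic} if it is a vertex of the polytope of plans. The support of a basic plan is a forest. If $b_a=1/k$ for all $a$, its entries are integer multiples of $1/(nk)$, and if also $k=n$ it is a matching. A barycenter is a minimizer of $\sum_jW_2^2(H,P^j)$ \citep{Agueh}.

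\paragraph{The barycenter iteration:}
Algorithm~\ref{alg} states the iteration for $M$ centers. With \emph{fixed weights}, Step 2 is omitted and all weights are $1/k$. With \emph{free weights}, it is included. For $M=1$ this is the algorithm of \citet{Cuturi} with exact transport and unit step size. For $m=M=1$ it is Lloyd's algorithm if the weights are free, and balanced K-means (cf.\ \citealp{Bradley}) if they are fixed.

\begin{algorithm}[t]
\caption{Barycenter iteration with $M$ centers}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} measures $P^1,\dots,P^m$ and initial centers $H_1,\dots,H_M$ with $k$ atoms each.
\REPEAT
\STATE 1. Assign each group to a nearest center in $W_2$. Discard centers that receive no group.
\STATE 2. (Free weights only.) Give each center the weights that minimize the sum of its squared distances to its groups.
\STATE 3. Choose an optimal basic plan between each group and its center.
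\STATE 4. Move each atom to the mean of the mass that it receives.
\UNTIL{no atom moves}
\end{algorithmic}
\end{algorithm}

\paragraph{Multilevel Wasserstein means:}
MWM seeks local measures $G_j$ with at most $k$ atoms and global centers $H_1,\dots,H_M$ that minimize
\[
\sum_{j=1}^m\Big(W_2^2(G_j,P^j)+\frac\lambda m\min_iW_2^2(G_j,H_i)\Big).
\]
The algorithm of \citet{Huynh} alternates two steps. The \emph{local step} runs the barycenter iteration from the current $G_j$ on two inputs, $P^j$ and the nearest $H_i$, weighted in the ratio $1:\lambda/m$. The \emph{global step} runs it from the current $H_i$ on the measures $G_j$ assigned to $H_i$. We take all transport problems to be solved exactly, without the entropic term used in their implementation.

\paragraph{Smoothed analysis:}
The data are \emph{$\sigma$-smooth} if $X_{j,i}=x_{j,i}+\sigma g_{j,i}$, where the $x_{j,i}$ are arbitrary points of the unit ball, the $g_{j,i}$ are independent standard Gaussian vectors, and $0<\sigma\le1$. Let $T$ be the largest number of iterations on the perturbed data, over all initializations and all ways of breaking ties. The smoothed complexity is the supremum of $\E T$ over the $x_{j,i}$. This is the quantity that \citet{AMR} bound by a polynomial for Lloyd's algorithm.

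\section{Smoothed complexity of the barycenter iteration}\label{sec:single}
A special case shows why the ratio $m/d$ should matter.

\paragraph{Example.}
Let $k=n$, with fixed weights. After one iteration each atom is an average of at most one point from each group, so it has at most $(n+1)^m$ possible positions. Two of them lie within distance $\varepsilon$ with probability at most $(m\varepsilon/\sigma)^d$. Typically, then, an atom that moves at all moves by at least about $\sigma(n+1)^{-2m/d}/m$. The objective drops by at least $1/k$ times the square of this distance, which bounds the number of iterations. For $k$ much smaller than $n$ this count is useless, because an atom can average a constant fraction of all the data.

\subsection{Upper bound}
The exponent suggested by the example is valid for every $k\le n$.

\begin{thm}\label{thm:upper}
Let $d\ge2$, $k\le n$ and $M\le m$. On $\sigma$-smooth data, Algorithm~\ref{alg} with fixed weights satisfies
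\[
\E T\le\big(100\,mnd/\sigma\big)^{64(1+m/d)}.
\]
\end{thm}
\noindent
Appendix~\ref{app:upper} contains the proof. The case $m=1$ shows that balanced K-means has polynomial smoothed complexity.

\paragraph{High level idea:}
As in \citep{AV,AMR}, we separate iterations that reassign few points from those that reassign many. If some atom exchanges only $O(d+m)$ points, its displacement is a sparse combination of data points and is unlikely to be small. Suppose instead that each of the $r$ atoms involved exchanges many points. Little progress then forces all these points to lie near the walls between transport cells. The walls are determined by $(d+m)r$ parameters, which is too few.

\subsection{Lower bound}
The dependence on $m/d$ cannot be improved.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $d\ge3$, $m\ge Cd$, $n\ge m^C$ and $\sigma\le n^{-12}$. There are $\sigma$-smooth data for which, with probability at least $1-n^{-c}$, Algorithm~\ref{alg} with $M=1$ and $k=n$ has
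\[
T\ge n^{cm/d}.
\]
The long run involves no ties, and it is the same for fixed and for free weights.
\end{thm}
\noindent
Appendices~\ref{app:blocks} and~\ref{app:lower} contain the proof. For $\sigma=n^{-12}$ the two theorems give smoothed complexity $n^{\Theta(m/d)}$ with fixed weights throughout this range. So for $d\ge3$, a bound polynomial in $m,n,d,1/\sigma$ holds if and only if $m/d$ is bounded. Taking $d=3$ and $m$ a small power of $n$ gives $2^{n^{\Omega(1)}}$ iterations.

\paragraph{High level idea:}
Most steps of a long run must be extremely short, while reassigning one noisy point moves an atom by a polynomial amount. We therefore make many groups switch between two matchings at the same moment, with effects that almost cancel. These collective switches drive a counter. Noise would destroy the cancellation, so each relevant point is replaced by many candidates. All but one of them are held by storage atoms that never move, and the initialization determines which one stays free. With $m$ groups there are $n^{\Omega(m)}$ choices for each moving atom, enough to cancel the noise in $\R^d$ to accuracy $n^{-\Omega(m/d)}$.

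\section{Extension to multilevel Wasserstein means}\label{sec:multi}
Suppose that $m$ is bounded. Then local K-means has polynomial smoothed complexity by \citet{AMR}, and so does the barycenter iteration with fixed weights by Theorem~\ref{thm:upper}. In MWM, however, the inputs of the global step are the local measures, whose atoms have not been perturbed independently. Local clustering can remove the noise almost entirely.

\begin{thm}\label{thm:multi}
There are absolute constants $c,C>0$ with the following property. Let $d\ge3$, $m\ge600$, $k\ge(md)^C$, $\sigma\le k^{-12}$, $0\le\lambda/m\le k^{-12}$ and $M=1$. For some $n\le k^2$ there are $\sigma$-smooth data for which, with probability at least $1-k^{-c}$, there exist measures $G_1,\dots,G_m,H$, each uniform on $k$ atoms, such that

\noindent(i) the local step leaves every $G_j$ unchanged;

\noindent(ii) the global step started from $H$ takes at least $2^{k^c}$ iterations.

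\noindent This holds for fixed and for free weights.
\end{thm}
\noindent
The proof is in Appendix~\ref{app:lower}.

\paragraph{Remark:}
(i) For $\lambda=0$ each $G_j$ is a fixed point of Lloyd's algorithm, so the theorem also covers the two-stage practice of quantizing each group and then computing a barycenter. (ii) In both lower bounds the initialization depends on the perturbed data, as the definition of $T$ allows. We do not claim that a random initialization is slow. (iii) As with K-means, the results concern reaching a fixed point. A run that stops as soon as the objective drops by less than a given tolerance is trivially short. (iv) The constants have not been optimized.

\section{Conclusion}\label{sec:conclusion}
The smoothed guarantee for K-means extends to the barycenter iteration with fixed weights when the number of groups is at most proportional to the dimension. It fails beyond that range, and it fails for a bounded number of groups once a second level is added. Three questions remain open. Our lower bounds use a third dimension and leave out the plane. Our upper bound does not cover free weights when $2\le m=O(d)$. Finally, we do not know the smoothed complexity from an initialization chosen before the noise.

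\appendix
\section{Proof of the upper bound}\label{app:upper}
Put $\Lambda=100mnd/\sigma$ and $p=d+m$. Let $\Bcal$ be the event that all data points have norm at most $\Lambda^2$. Gaussian concentration gives $\Pr(\Bcal^c)\le mn\,e^{-\Lambda^4/8}$. For a nonempty set $A$ of groups, let $\overline X_A$ be the mean of their points. For $\varepsilon,\delta\in(0,1)$ we define two events.
\begin{itemize}
\item $\Ecal_1(\varepsilon)$: either $\|\overline X_A-\overline X_{A'}\|\le\varepsilon$ for some $A\ne A'$, or $\|\sum z_{j,i}X_{j,i}\|\le\varepsilon$ for some nonzero integer vector $z$ that has $\|z\|_\infty\le n$ and at most $10p$ nonzero entries.
\item $\Ecal_2(\delta)$: for some $2\le r\le n$ there are vectors $y_1,\dots,y_r$ of norm at most $\Lambda^2$, numbers $|\phi_{j,a}|\le\Lambda^5$, and $4pr$ distinct data points $X_{j,i}$, each of which satisfies, for its own pair $a,a'$,
\[
\|y_a-y_{a'}\|\ge\delta,\qquad|\ip{X_{j,i}}{y_a-y_{a'}}-\phi_{j,a}+\phi_{j,a'}|\le\delta^2 .
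\]
\end{itemize}

\begin{lem}\label{lem:events}
$\Pr(\Ecal_1(\varepsilon))\le\Lambda^{44p/d}\varepsilon^2$ and $\Pr(\Bcal\cap\Ecal_2(\delta))\le4\Lambda^{50}\delta^4$.
\end{lem}
\begin{proof}
The first event involves at most $4^m+(mn(2n+1))^{10p}\le\Lambda^{21p}$ Gaussian vectors. Each has independent coordinates with standard deviation at least $1/\Lambda$, so its norm is at most $\varepsilon$ with probability at most $(\Lambda\varepsilon)^d$. The union bound gives $(\Lambda^{22p/d}\varepsilon)^d$, and $\min\{1,x^d\}\le x^2$ because $d\ge2$.

For the second event, fix $r$ and round the $pr$ real parameters to multiples of $\delta^2/\Lambda^3$. On $\Bcal$ the two inequalities still hold with right-hand sides $\delta/2$ and $2\delta^2$. There are at most $(\Lambda^9/\delta^2)^{pr}$ rounded parameter vectors, and at most $(mn^3)^{4pr}\le\Lambda^{12pr}$ choices of points and pairs. For each fixed choice the points satisfy their conditions independently, each with probability at most $4\delta/\sigma\le\Lambda\delta$. The total is at most $\sum_{r\ge2}x^{pr}$ with $x=\Lambda^{25}\delta^2$. This is at most $4x^2$ if $x\le1/2$, and otherwise the claim is trivial.
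\end{proof}

Iteration $t$ computes a state $S_t$, consisting of the assignment and the plans, from the atoms $Y_{t-1}$. It then computes the atoms $Y_t$ from $S_t$. Let $f(S,Y)$ be the total transport cost and put $\Psi_t=f(S_t,Y_t)$. For $t\ge2$,
\begin{equation}\label{eq:drop}
\Psi_{t-1}-\Psi_t\ge\big[f(S_{t-1},Y_{t-1})-f(S_t,Y_{t-1})\big]+\frac1k\,(\text{largest displacement of an atom})^2,
\end{equation}
and the bracket is a sum of nonnegative terms, one for each group.

\begin{lem}\label{lem:progress}
Almost surely on $\Bcal$, outside $\Ecal_1(\varepsilon)\cup\Ecal_2(\sqrt\varepsilon)\cup\Ecal_2(\varepsilon/\Lambda)$, every iteration $t\ge3$ of every run with $S_t\ne S_{t-1}$ satisfies $\Psi_{t-1}-\Psi_t\ge\varepsilon^2/\Lambda^4$.
\end{lem}
\begin{proof}
Multiply each plan by $nk$. This gives an integer matrix $N^j$ with row sums $n$ and column sums $k$. A center whose set of groups is $A$ receives the atoms
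\[
y_a=\frac1{n|A|}\sum_{j\in A}\sum_iN^j_{ai}X_{j,i},
\]
and their average is $\overline X_A$.

\emph{The atoms are separated.} Two rows of $N^j$ cannot be equal. Indeed, the support is a forest, so equal rows would be concentrated in one column, whose sum would be at least $2n>k$. Thus $n|A|(y_a-y_{a'})=\sum z_{j,i}X_{j,i}$ for a nonzero integer vector $z$ with $\|z\|_\infty\le n$. Almost surely no such combination vanishes, so the atoms of a center are distinct from time $1$ on.

We claim that from time $2$ on $\|\sum z_{j,i}X_{j,i}\|>\varepsilon$, and hence $\|y_a-y_{a'}\|\ge\varepsilon/\Lambda$. If $z$ has at most $10p$ nonzero entries, this holds because $\Ecal_1(\varepsilon)$ fails. Otherwise let $\vartheta$ be the unit vector from the previous position of $a'$ to that of $a$. Optimality of the plans gives numbers $|\tau_j|\le\Lambda^2$ such that $\ip{X_{j,i}}\vartheta\ge\tau_j$ on the support of row $a$ and $\ip{X_{j,i}}\vartheta\le\tau_j$ on that of row $a'$. The two rows have equal sums, so
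\[
\Big\langle\sum z_{j,i}X_{j,i},\vartheta\Big\rangle=\sum_{j\in A}\sum_i(N^j_{ai}+N^j_{a'i})\,|\ip{X_{j,i}}\vartheta-\tau_j|.
\]
If this were at most $\varepsilon$, then $\Ecal_2(\sqrt\varepsilon)$ would hold with $r=2$ and the vectors $\vartheta,0$. This proves the claim.

\textbf{Case 1:} The assignment of groups changes. Some center gains a group, and the average of its atoms moves from $\overline X_A$ to $\overline X_{A'}$ with $A\ne A'$. Some atom therefore moves by more than $\varepsilon$, and \eqref{eq:drop} gives the result.

In the remaining cases the assignment is unchanged. Fix a center whose plans change. Let $\Delta$ be the difference between its new and old integer matrices, with its groups placed side by side.

\textbf{Case 2:} Some nonzero row of $\Delta$ has at most $10p$ nonzero entries. The corresponding atom moves by at least $\varepsilon/(mn)$, and \eqref{eq:drop} again gives the result.

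\textbf{Case 3:} Each of the $r$ nonzero rows of $\Delta$ has more than $10p$ nonzero entries. The column sums of $\Delta$ vanish, so $r\ge2$. Let $s$ be the number of nonzero columns. Within each group the support of $\Delta$ lies in the union of two forests. Hence $10pr\le2(mr+s)$, and so $s\ge4pr$.

Let $y_a$ be the atoms at time $t-1$. Linear programming duality gives numbers $\psi_{j,a}$ such that the reduced costs
\[
\rho_{j,a,i}=\|X_{j,i}-y_a\|^2-\psi_{j,a}-\min_{a'}\big(\|X_{j,i}-y_{a'}\|^2-\psi_{j,a'}\big)
\]
vanish on the support of the new plan. Every atom receives mass, so after normalizing $\psi_{j,1}=0$ we have $|\psi_{j,a}|\le4\Lambda^4$. The contribution of group $j$ to the bracket in \eqref{eq:drop} is the total reduced cost of its old plan. If $\Psi_{t-1}-\Psi_t<\varepsilon^2/\Lambda^4$, it follows that $\rho_{j,a,i}\le nk\varepsilon^2/\Lambda^4\le(\varepsilon/\Lambda)^2$ on the old support. Each nonzero column of $\Delta$ has a negative entry, which lies in the old support, and a positive entry, which lies in the new one. With $\phi_{j,a}=(\|y_a\|^2-\psi_{j,a})/2$ and the separation proved above, $\Ecal_2(\varepsilon/\Lambda)$ holds. This is a contradiction.
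\end{proof}

\paragraph{PROOF OF THEOREM \ref{thm:upper}}
The value $\Psi_t$ depends only on $S_t$, and it decreases whenever an atom moves. There are at most $m^m(n+1)^{mn^2}$ states, so $T\le e^{\Lambda^3}$ always. In particular $\Bcal^c$ contributes at most $1$ to $\E T$.

On $\Bcal$ we have $\Psi_1\le4m\Lambda^4\le\Lambda^5$. The two lemmas give, for all $\varepsilon\in(0,1)$,
\[
\Pr\big(\Bcal,\ T>3+\Lambda^9/\varepsilon^2\big)\le\big(\Lambda^{44p/d}+8\Lambda^{50}\big)\varepsilon^2\le\Lambda^{51p/d}\varepsilon^2 .
\]
Hence $\Pr(\Bcal,\ T>3+x)\le\Lambda^{60p/d}/x$ for all $x>0$. Summing over integers $x\le e^{\Lambda^3}$ yields $\E T\le5+\Lambda^{60p/d}(1+\Lambda^3)\le\Lambda^{64p/d}$.\qed

\section{Building blocks for the lower bounds}\label{app:blocks}
We need a counter, a way to run it with optimal matchings, and a way to cancel noise.

\paragraph{A counter:}
Exponentially long transients in symmetric threshold networks go back to \citet{Goles}. Chains of gadgets in which each gadget drives the next one twice appear in \citep{Vattani,Michel}. We need a version whose interaction matrix is banded and positive definite.

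\begin{lem}\label{lem:counter}
Let $B\ge1$, $D=8B$ and $\beta=10^{-5D}$. There are vectors $u_0,\dots,u_D\in\R^D$ of norm at most $1$, and sign vectors $s^0,\dots,s^{t_*}\in\{\pm1\}^D$ with $t_*\ge2^B$ and $s^{t+1}\ne s^t$, with the following properties. For $e\ge1$, the vector $u_e$ is supported on the coordinates $e-13,\dots,e$. Moreover, with $y(s)=u_0+\sum_{e\ge1}s_eu_e$,
\[
s_e^{t+1}\ip{u_e}{y(s^t)}\ge\beta\qquad(1\le e\le D,\ 0\le t<t_*).
\]
\end{lem}
\begin{proof}
Arrange the bits of $x\in\{0,1\}^D$ in $B$ levels of eight, and write $(i,l)$ for the index $8(i-1)+l$. The bits $(i,3)$ and $(i,7)$ with $i<B$ are called \emph{latches}. Define the affine functions $\ell_{(1,1)}=\frac12$ and
\[
\ell_{(i,1)}=x_{i-1,1}-x_{i-1,4}+x_{i-1,5}-\tfrac12\quad(i\ge2),\qquad
\ell_{(i,l)}=x_{i,1}+x_{i,l-1}-\tfrac32\quad(l\ge2),
\]
except that $\frac32$ is replaced by $2$ for latches. Let $A_{ef}$ be the coefficient of $x_f$ in $\ell_e$. It vanishes unless $f<e$, and $|A_{ef}|\le2$. Put $h_e=x_{i+1,8}-\frac12$ if $e$ is a latch of level $i$, put $h_{(i,8)}=x_{i-1,3}+x_{i-1,7}$ for $i\ge2$, and put $h_e=0$ otherwise. With $\gamma=10^{-4}$, let
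\[
F_e(x)=\gamma^e\big(\ell_e(x)+\tfrac14x_e\big)+\sum_{f>e}\gamma^fA_{fe}x_f+\beta h_e(x).
\]
We update all bits simultaneously, turning bit $e$ on exactly when $F_e(x)>0$.

The last two terms of $F_e$ have total size at most $\gamma^e/100$. So if $\ell_e\ne0$, then $|\ell_e|\ge\frac12$ and $F_e$ has the sign of $\ell_e$. The case $\ell_e=0$ occurs only for latches, and then a latch that is on stays on. Suppose now that every level reads $01^7$ or $1^a0^{8-a}$, as it will throughout. A latch $e$ enters only the function $\ell_{e+1}$, and $x_{e+1}=0$ whenever $x_e=0$. Hence a latch of level $i$ with $\ell_e=0$ and $x_e=0$ has $F_e=\beta(x_{i+1,8}-\frac12)$. It waits for the last bit of the next level. In all cases $|F_e|\ge\beta/2$.

Put $t_B=8$ and $t_i=2t_{i+1}+6$. Suppose that at time $0$ level $i$ reads $01^7$ and all later levels read $1^8$, and that $\ell_{(i,1)}>0$ at times $0,\dots,t_i-1$. We claim that bit $(i,8)$ is off at times $1,\dots,t_i-1$, and that all levels from $i$ on read $1^8$ at time $t_i$. They then stay so while $\ell_{(i,1)}>0$. The claim is clear for $i=B$. For $i<B$ and $t'=t_{i+1}$, level $i$ evolves as follows:
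\[
\begin{array}{c|ccccc}
\text{time}&0&1&2,\dots,t'+1&t'+2&t'+3\\
\text{level }i&01^7&10^7&1^20^6&1^30^5&1^40^4\\[2pt]\hline
\text{time}&t'+4&t'+5,\dots,2t'+4&2t'+5&2t'+6&\\
\text{level }i&1^50^3&1^60^2&1^70&1^8&
\end{array}
\]
Indeed, $\ell_{(i+1,1)}$ is negative exactly at times $0$ and $t'+3$. The later levels are therefore in the starting configuration of the claim at times $1$ and $t'+4$. By induction they release the two latches at times $t'+1$ and $2t'+4$, and no earlier. The claim for $i=1$ gives a trajectory $x^0,\dots,x^{t_*}$ with $t_*=t_1\ge2^B$. Consecutive states differ, since otherwise the trajectory would be constant before reaching its end. Put $s^t=2x^t-\mathbf1$.

The linear part of $F$ is a symmetric matrix $W$ with $W_{ef}=0$ for $|e-f|>13$. The matrix $(\gamma^{-(e+f)/2}W_{ef})$ has diagonal entries $\frac14$, and in each row its other entries have absolute sum below $\frac1{20}$. Hence $W\succeq\frac15\operatorname{diag}(\gamma^e)$. In the Cholesky factorization $W=UU^\top$, the factor $U$ is lower triangular with the same bandwidth. Let $u_1,\dots,u_D$ be its rows, so that $\|u_e\|^2=\gamma^e/4$, and let $u_0=2U^{-1}F(\frac12\mathbf1)$. Since $|2F_e(\frac12\mathbf1)|\le3\gamma^e$, we have $\|u_0\|^2\le45\sum_e\gamma^e<1$. Finally $\ip{u_e}{y(s^t)}=2F_e(x^t)$, which proves the lemma.
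\end{proof}

\paragraph{A ladder:}
We work in $\R^3\subset\R^d$. Let $k\ge m\ge600$ and set
\[
J=2\lfloor m/600\rfloor,\qquad L=8J+1,\qquad\eta=k^{-10},\qquad\kappa=J\eta/m,\qquad\zeta=\beta k^{-23}.
\]
The \emph{vertices} are the points of $\Vcal=\{1,\dots,(D+13)L\}\times\{0,1\}\times\{0\}$, and we assume $|\Vcal|\le k$. Cut the ladder into blocks of $L$ consecutive columns, numbered $-12,\dots,D$. For $1\le e\le D$, \emph{ring} $e$ is the oriented cycle of unit edges that passes through all vertices of blocks $e-13,\dots,e$. Distinct rings whose indices agree modulo $14$ are disjoint.

A field assigns a vector of $\R^d$ to each vertex, or to each edge of a ring. Let $V$ be the vertex field $V_v=v$. For $y\in\R^D$, let $Zy$ be the vertex field whose values along the bottom row of block $b\ge1$ are $(y_b,0,0)$ times the sequence
\[
(0,1,0,-1,0,-1,0,1)\text{ repeated $J$ times, followed by }0,
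\]
and which vanishes elsewhere. For an edge field $x$ on a ring, let $(\partial x)_v$ be its value on the edge entering $v$ minus its value on the edge leaving $v$, and $0$ off the ring. Then $\ip{\partial x}Y=\ip x{\nabla Y}$, where $\nabla Y$ is the increment of $Y$ along each edge. Let $c^e$ be the field of edge midpoints of ring $e$. We have
\begin{equation}\label{eq:orth}
\ip{Zy}{Zy'}=4J\ip y{y'},\qquad\ip{Zy}V=\ip{\partial c^e}{Zy}=\ip{\partial c^e}V=0 .
\end{equation}
The first zero holds because the sequence has sum and first moment zero. The second holds because $\partial c^e$ is constant on the support of $Zy$ within each block. The third is a telescoping sum of $\|v\|^2/2$. Taking partial sums of the sequence gives an edge field $w^e$ on ring $e$, with values of norm at most $1$, such that $\partial w^e=Zu_e$.

\paragraph{Main points:}
Form $29$ \emph{classes} of $J$ groups each. Twenty-eight of them are labeled $(q,\epsilon)$, with $q$ a residue modulo $14$ and $\epsilon=\pm1$, and their groups own the rings $e\equiv q$. The last, the \emph{trim class}, owns no ring. The remaining $m-29J\ge0.9m$ groups are \emph{plain}. Each group has $|\Vcal|$ \emph{main points}, with the following ideal positions.
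\begin{itemize}
\item A group of class $(q,\epsilon)$ has the points $c^e+\epsilon\eta w^e$ on each ring $e$ that it owns. Each is \emph{attached} to both ends of its edge.
\item A group that is not plain has the point $v+(0,0,\frac12)$, attached to $v$, for each vertex $v$ outside its rings.
\item A plain group has a point $p_v$, attached to $v$, for each vertex $v$. These points are specified below.
\end{itemize}
The midpoints of ring edges and the points $v+(0,0,\frac12)$ are called \emph{sites}. A site is at distance $\frac12$ from one or two vertices and at least $\sqrt5/2$ from the others. Distinct sites are at least $1/\sqrt2$ apart.

For $s\in\{\pm1\}^D$, the matching $\pi(s)$ sends the points of class $(q,\epsilon)$ on ring $e$ to the heads of their edges if $\epsilon s_e=1$, and to the tails otherwise. It sends every other main point to the vertex to which it is attached. Ring $e$ of one such group contributes $\frac12\epsilon s_e\,\partial(c^e+\epsilon\eta w^e)$, plus a term independent of $s$, to the sums received by the vertices. Summing over the groups shows that the field of means is a constant plus $\kappa\sum_es_eZu_e$. We choose the $p_v$ so that this field equals
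\begin{equation}\label{eq:ideal}
Y(s)=V+\kappa Zy(s).
\end{equation}
Then $\|p_v-v\|\le(29J/2+J\eta)/(m-29J)<\frac1{16}$.

\paragraph{Layouts:}
The center will have one atom for each vertex and $k-|\Vcal|$ further \emph{storage atoms}. A \emph{layout} gives each group $k$ reference points: one for each of its main points, and one \emph{reserved} for each storage atom. The reference position of a vertex atom is the vertex. That of a storage atom is the mean of its $m$ reserved points. Let $r_a$ be the distance from atom $a$ to the nearest other atom. The layout is \emph{admissible} if it lies in the ball of radius $k-1$, all $r_a\ge k^{-2}$, and the following hold in every group.
\begin{itemize}
\item[(L1)] The only nearest point of a storage atom is its reserved point. The main points among the nearest points of a vertex are exactly those attached to it. For every atom, the squared distance to a point that is not nearest exceeds the minimum by at least $k^{-4}$.
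\item[(L2)] Atom $a$ is within $2r_a$ of its nearest points, and within $r_a/8$ if the group is plain.
\end{itemize}
A center is \emph{at stage $t$} if its weights are uniform, its storage atoms are within $k^{-8}$ of their reference positions, and each vertex atom is within $\zeta$ of its value in $Y(s^t)$.

\begin{prop}\label{prop:run}
Consider $m$ uniform measures whose points are within $k^{-8}$ of the reference points of an admissible layout. Write each main point as its ideal position plus an error $\xi$ with $\|\xi\|\le\frac14$. Suppose that
\begin{itemize}
\item[(C1)] for every $s$ and $v$, the mean of the $m$ errors that $\pi(s)$ sends to $v$ has norm at most $\zeta$;
\item[(C2)] on every ring of every group, $|\ip\xi{\nabla V}|\le\zeta$ and $|\ip\xi{\nabla Zy}|\le\zeta\|y\|$ for all $y$.
\end{itemize}
Then for a center at stage $t<t_*$, the uniform weights are the unique optimal weights, the unique optimal plans are given by $\pi(s^{t+1})$ and the reservations, and the next center is at stage $t+1$. In particular, Algorithm~\ref{alg} takes at least $2^B$ iterations from stage $0$.
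\end{prop}
\begin{proof}
Since $\|y(s)\|\le D+1\le k$, all atoms are within $k^{-8}$ of their reference positions. Each entry of a cost matrix thus differs from its reference value by at most $9k^{-7}$. A signed sum of at most $2k$ entries differs by less than $k^{-4}/10$.

\emph{Plans.} By (L1), there are matchings that give every atom a nearest reference point, and every other matching has reference cost larger by at least $k^{-4}$. So an optimal matching is of the first kind. It gives the storage atoms their reserved points, and it gives each vertex a main point attached to it. On a ring it must therefore send all points to heads or all to tails. For the points $x=c^e+\epsilon\eta w^e+\xi$ and vertex atoms $Y$, the cost of tails minus the cost of heads is $2\ip{\partial x}Y$. The values of $\partial x$ have norm at most $2$. Using \eqref{eq:orth}, \eqref{eq:ideal} and (C2), we get
\[
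\big|\ip{\partial x}Y-4J\epsilon\eta\kappa\ip{u_e}{y(s^t)}\big|\le4k\zeta=4\beta k^{-22}.
\]
Now $4J\eta\kappa\ge k^{-21}$, so Lemma~\ref{lem:counter} shows that $\ip{\partial x}Y$ is nonzero with sign $\epsilon s_e^{t+1}$. This is the matching $\pi(s^{t+1})$.

\emph{Weights.} Let $b$ be other weights. In each group, the difference between a plan for $b$ and the optimal plan just found decomposes into simple alternating cycles and paths. The cycles have nonnegative cost. Each path starts at an atom that gives up its matched point, and the paths starting at $a$ carry total mass $(1/k-b_a)_+$. Every atom is matched to a nearest point, so by (L2) a path starting at $a$ has reference cost at least $-4r_a^2$ per unit mass. In a plain group every point is also matched to its nearest atom, and the reference cost is at least $(\frac{49}{64}-\frac1{64})r_a^2=\frac34r_a^2$. Averaged over the groups, the actual cost therefore rises by at least
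\[
\sum_a(1/k-b_a)_+\Big(0.9\cdot\tfrac34r_a^2-0.1\cdot4r_a^2-\tfrac1{10}k^{-4}\Big)>0 .
\]

By \eqref{eq:ideal} and (C1), the new center is at stage $t+1$. If $t+1<t_*$, it differs from the old center, because the two have different optimal matchings. So the algorithm performs at least $t_*$ iterations.
\end{proof}

\paragraph{Cancelling the noise:}
Condition (C1) constrains sums over groups and (C2) constrains sums along rings, so each error appears in constraints of both kinds. The next lemma handles them together. It extends the second moment method for random subset sums \citep{Karmarkar,Lueker}.

\begin{lem}\label{lem:select}
Let $E=\bigoplus_{i\in I}E_i$ be an orthogonal sum of Euclidean spaces, with projections $Q_i$. Let $Q$ be the orthogonal projection onto a subspace $F$, let $z\in F$, and let $R\ge16$ be an integer. Suppose that $\operatorname{tr}(QQ_i)\le\tau\le1$ and $\|Q_iz\|^2\le\frac14\log R$ for all $i$. Let $g_{i,1},\dots,g_{i,R}\in E_i$ be independent standard Gaussian vectors, and put $g(t)=(g_{i,t_i})_{i\in I}$ for $t\in\{1,\dots,R\}^I$. With probability at least $1-2|I|/\sqrt R$, some $t$ satisfies
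\[
\|Qg(t)-z\|\le R^{1-1/(4\tau)} .
\]
\end{lem}
\begin{proof}
We may assume $|I|\le R$. Put $\varepsilon=R^{-1/(4\tau)}\le\frac12$. Let $\varphi$ be the density of $N(0,\varepsilon^2\mathrm{Id})$ on $F$, and set $\omega(t)=\varphi(z-Qg(t))$ and $S=\sum_t\omega(t)$.

Suppose that $t$ and $t'$ agree exactly on $O\subset I$, and let $Q_O=\sum_{i\in O}Q_i$. Then $\E\,\omega(t)\omega(t')$ is the density at $(z,z)$ of a centered Gaussian pair with covariances $(1+\varepsilon^2)\mathrm{Id}$ and cross-covariance $QQ_OQ$. Diagonalize this last operator on $F$. Let $\nu_l\in[0,1]$ be its eigenvalues, $z_l$ the coordinates of $z$, and $\rho_l=\nu_l/(1+\varepsilon^2)$. Then
\[
\frac{\E\,\omega(t)\omega(t')}{(\E\,\omega(t))^2}=\prod_l(1-\rho_l^2)^{-1/2}\exp\Big(\frac{\rho_lz_l^2}{(1+\rho_l)(1+\varepsilon^2)}\Big).
\]
As a function of $\nu_l$, the quantity $-\frac12\log(1-\rho_l^2)$ is convex, vanishes at $0$, and is at most $\log(1/\varepsilon)$ at $1$. The product is therefore at most
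\[
\varepsilon^{-\sum_l\nu_l}\exp\Big(\sum_l\nu_lz_l^2\Big)=\varepsilon^{-\operatorname{tr}(QQ_O)}e^{\|Q_Oz\|^2}\le R^{|O|/2}.
\]
For uniformly random $t,t'$, each index lies in $O$ independently with probability $1/R$. Hence $\E S^2\le(1+R^{-1/2})^{|I|}(\E S)^2$.

Under the law reweighted by $\omega(t)$, the vector $Qg(t)$ is Gaussian with mean $z/(1+\varepsilon^2)$ and variance at most $\varepsilon^2$ in each direction. Since $\dim F\le|I|$, its mean squared distance to $z$ is at most $\varepsilon^2(\dim F+\|z\|^2)\le\varepsilon^2|I|R$. Let $S'$ be the part of $S$ that comes from those $t$ with $\|Qg(t)-z\|\le\varepsilon R$. Markov's inequality gives $\E S'\ge(1-|I|/R)\E S$. By Cauchy--Schwarz,
\[
\Pr(S'>0)\ge\frac{(\E S')^2}{\E S^2}\ge(1-|I|/R)^2e^{-|I|/\sqrt R}\ge1-2|I|/\sqrt R.\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
The algorithms commute with dilations. We may therefore build the data in the ball of radius $k$ and use noise of size $\sigma'=k\sigma\le k^{-11}$. We take $C$ large, which also makes $k$ large. With probability at least $1-1/k$ no point moves by more than $k^{-10}$, and we work on this event. We will also use the bound $\Pr(\chi_d^2>x)\le2^{d/2}e^{-x/4}$.

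\paragraph{Candidates and storage atoms:}
Put $R=\lfloor\sqrt k\rfloor$ and $\mu=1/20$. Around each site draw the circle of radius $\mu$ in the plane of $\R^3$ orthogonal to the segment from the site to a nearest vertex. Place equally spaced marks on the circle and divide them into an even number of \emph{arcs} of $2R$ consecutive marks, numbered $0,\dots,2R-1$.

When a group \emph{uses} an arc, it has $R$ points, called \emph{candidates}, at the even marks. We create one storage atom for each of the $R-1$ odd marks between them. \emph{Selecting} a candidate assigns every other candidate of the arc to the adjacent storage atom on the side facing the selected one. Each storage atom of the arc then receives one candidate. Arcs will be used in antipodal pairs, with the same mark selected in both, so the offsets of the two selected candidates from the site cancel.

To bring the number of atoms up to exactly $k$, we add storage atoms at distinct points $(i,5,0)$ with integer $|i|\le k/2$. Every group has a reserved point at each of these. They satisfy (L1) and (L2) trivially.

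\paragraph{PROOF OF THEOREM \ref{thm:lower}}
Let $k=n$ and $B=\lceil c_0(m/d)\log_2n\rceil$, where $c_0$ is a small absolute constant. Then $|\Vcal|=O(m^2\log n)$, so $m|\Vcal|\le n^{1/20}$.

\emph{The data.} Use $29J$ arcs on every circle, one for each group that is not plain. Pair up the groups within each class and give paired groups antipodal arcs. Such a group uses its arc at every site where it has a main point. Every other group has a point at each odd mark for which this creates a storage atom. Plain groups also have the points $p_v$. Before padding there are at most $m|\Vcal|R\le n$ atoms. These are the reference points. The unperturbed data are obtained from them by translating the candidates on each ring edge by the value of $\epsilon\eta w^e$ on that edge. The data do not depend on which candidates will be selected.

\emph{Every selection gives an admissible layout.} The selected candidates are the main points, and the other candidates are reserved for the storage atoms to which they are assigned. Let $h\ge2/n$ be the distance between adjacent marks. A storage atom with odd mark $o$ and reserved candidate $q$ has reference position $(1-\frac1m)o+\frac1mq$. Its squared distance to a point $x$ is, up to a constant,
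\[
(1-\tfrac1m)\|x-o\|^2+\tfrac1m\|x-q\|^2 .
\]
The group using the arc has no point at $o$, and its minimum is at $q$. For every other group the minimum is at $o$. In both cases the gap is at least $h^2/m$. Also $r_a\ge h/2$, while the nearest point is within $h$, and within $h/m$ for plain groups. Next consider a vertex $v$, for which $r_v\ge\frac12$. In a plain group its nearest point is $p_v$. In any other group its nearest points are those on the circles of the sites at distance $\frac12$, all at distance $(\frac14+\mu^2)^{1/2}$. The main points among them are those attached to $v$. All gaps for vertices are bounded below by a constant. This proves (L1) and (L2).

\emph{Some selection satisfies (C1) and (C2).} The error of a selected candidate is its offset from the site plus its noise. The offsets cancel within each class. They are also orthogonal to $\nabla V$ and $\nabla Zy$, whose values are parallel to the ring edges. So only the noise matters.

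We apply Lemma~\ref{lem:select} with one index $i$ for each main point of each pair of groups, and $E_i=\R^{2d}$. The part of $E$ belonging to one class is $\R^J\otimes E'$, where $E'=(\R^d)^{|\Vcal|}$ holds the errors of a single group. Let $F'\subset E'$ be spanned by the restrictions of $\nabla V$ and of the fields $\nabla Zy$ to the individual rings of the class. Let $F$ be the direct sum, over the classes, of
\[
\mathbf1\otimes E'+\R^J\otimes F'=(\mathbf1\otimes E')\oplus(\mathbf1^\perp\otimes F').
\]
On a ring, $\nabla V$ and the nonzero fields $\nabla Zy$ with $y$ a coordinate vector are mutually orthogonal. Each takes unit values on at least $8J$ edges and vanishes elsewhere, and each edge supports at most two of them. Therefore
\[
\operatorname{tr}(QQ_i)\le\frac{2d}J+\frac4{8J}\le\frac{3d}J=:\tau\le1 .
\]
Condition on the noise of the plain groups. Let $z$ vanish outside the trim class. At the main point attached to $v$ in each trim group, let $z$ equal $-\frac1J\sum g$, where the sum is over the standard Gaussian vectors that perturb the plain points $p_v$. Then $\|Q_iz\|^2$ is at most $2m/J^2$ times a $\chi^2_d$ variable. Since $J\ge m/600$ and $m\ge Cd$, the hypothesis on $z$ holds with probability at least $1-1/n$.

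By the lemma, with probability at least $1-n^{-1/6}$ there is a selection with
\[
\|Qg(t)-z\|\le\rho:=R^{1-J/(12d)} .
\]
All groups of a class send corresponding main points to a given vertex. The noise of these points sums to within $\sigma'\sqrt J\rho$ of zero, except in the trim class, where it cancels the plain noise to the same accuracy. So the means in (C1) have norm at most $\rho$. The quantities in (C2) are $\sigma'$ times inner products of $g(t)$ with vectors of $F$ that are orthogonal to $z$ and have norms at most $\sqrt n$ and $\sqrt n\|y\|$. They are therefore at most $\rho$ and $\rho\|y\|$. Finally,
\[
\rho\le n^{1/2-m/(21600d)}\le10^{-40B}n^{-23}=\zeta
\]
when $c_0$ is small and $C$ is large. Proposition~\ref{prop:run} now gives $T\ge2^B\ge n^{c_0m/d}$.\qed

\paragraph{PROOF OF THEOREM \ref{thm:multi}}
Let $K$ be the least even integer that is at least $k^{1/50}$. Put $n=kK$, $B=\lfloor K/d\rfloor$ and $\alpha=\lambda/(m+\lambda)\le k^{-12}$. Then $m|\Vcal|K=O(m^2K^2)\le k^{1/20}$. Each group will split into $k$ clusters of $K$ points, and the cluster means will form a layout.

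\emph{The data.} Use $29JK$ arcs on every circle, and give $K/2$ antipodal pairs to each group that is not plain. Let $\theta\ge k^{-2/3}$ be the angle between adjacent marks. A group uses all its $K$ arcs at every site where it has a main point. The $K$ selected candidates form a \emph{main cluster}, whose mean is the site. A plain group has a main cluster of $K$ points at each $p_v$.

Consider an odd mark between candidates $q$ and $q'$, and put $\delta=\|q-q'\|^2/(2K)\ge k^{-2}$. Give the group $K-1$ points at the position $o$, outside the circle on the ray from the site through this mark, for which
\[
(1-1/K)^2\|o-q\|^2=\mu^2-\delta .
\]
Together with the assigned candidate, say $q$, they form a \emph{storage cluster} with mean $\bar o=(1-\frac1K)o+\frac1Kq$. Since $o$ is equidistant from $q$ and $q'$,
\begin{equation}\label{eq:voronoi}
\|\bar o-q\|^2=\mu^2-\delta,\qquad\|\bar o-q'\|^2=\mu^2+\delta .
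\end{equation}
The distance $\mu'$ from $\bar o$ to the site is the same for all storage clusters and lies between $1.9\mu$ and $2.1\mu$. The direction of $\bar o$ is within angle $\theta/K$ of the ray. Give every other group a storage cluster of $K$ points at distance $\mu'$ on the ray. Each padding point is likewise a cluster of $K$ points. Before padding there are at most $m|\Vcal|KR\le k$ clusters.

\emph{The clusters are Voronoi cells.} Fix any selection and any group. By \eqref{eq:voronoi}, a candidate has squared distance $\mu^2-\delta$ to the storage cluster to which it is assigned, if there is one. It has squared distance $\mu^2$ to the main cluster and $\mu^2+\delta$ to an adjacent storage cluster to which it is not assigned. The other storage means at this site lie on the same circle of radius $\mu'$ at larger angles, so they are farther. The points at $o$ are within $2\mu/K$ and within angle $\theta/K$ of their own mean, and at angle more than $\theta$ from the other storage means. All remaining points coincide with their own means. Hence every point is closer to its own cluster mean than to any other, by at least $k^{-2}$ in squared distance.

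\emph{The cluster means form an admissible layout.} The means reserved for one storage atom lie within $\mu'\theta/K$ of each other, and more than $\mu'\theta$ from all other means. This gives (L1) and (L2) for storage atoms. For a vertex we have $r_v\ge\frac12$. Its attached main points are at distance $\frac12$, or less than $\frac1{16}$ in a plain group, and all other means are at distance at least $(\frac14+\mu'^2)^{1/2}$.

\emph{The local measures.} Let $H$ be uniform on the vertex atoms $Y(s^0)$ and the reference positions of the storage atoms. For each cluster, let $\bar y$ be the atom of $H$ that $\pi(s^1)$ or the reservation assigns to it. We make one last adjustment to the unperturbed data. For each main point with ideal position $x$, translate all its candidates, or all its $K$ points in a plain group, so that the mean of the main cluster becomes $(x-\alpha\bar y)/(1-\alpha)$. This translation has length at most $2k^{-10}$ and does not depend on the selection. After the noise is added, let $G_j$ be uniform on the $k$ points
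\begin{equation}\label{eq:local}
(1-\alpha)\cdot(\text{mean of the perturbed cluster})+\alpha\bar y .
\end{equation}
These are within $k^{-8}$ of the layout. The error $\xi$ of a main point is $1-\alpha$ times the mean noise of its cluster.

\emph{The selection.} Apply Lemma~\ref{lem:select} with one index for each antipodal pair of arcs in use, and $E_i=\R^{2d}$. Let $F$ consist of the vectors that are constant across the $K$ arcs of each main point, so that $\tau=2d/K$. Condition on the plain noise, and let $z$ vanish outside the trim class. On the arcs attached to $v$ in each trim group, let $z$ equal $-\frac1{JK}\sum g$, where the sum is over all points of the plain main clusters at $v$. Then $\|Q_iz\|^2$ is at most $2m/K$ times a $\chi_d^2$ variable, so the hypothesis on $z$ holds with probability at least $1-1/k$.

With probability at least $1-k^{-1/6}$, some selection brings the mean noise of every main cluster outside the plain groups within $\sigma'\rho$ of $\sigma'$ times the corresponding value of $z$, where
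\[
\rho=R^{1-K/(8d)}\le10^{-40B}k^{-23}=\zeta .
\]
In the $28$ classes that own rings, every error then has norm at most $\sigma'\rho$, which gives (C2). The trim errors cancel the plain errors, which gives (C1). The center $H$ is at stage $0$. By Proposition~\ref{prop:run}, applied to $G_1,\dots,G_m$, the global step takes at least $2^B\ge2^{k^c}$ iterations. This is (ii).

For (i), every point of $P^j$ is still closer to its own atom of $G_j$ than to any other, by at least $k^{-3}$ in squared distance. So the clusters give the unique optimal plan between $G_j$ and $P^j$. Changing the weights of $G_j$ by $\varepsilon>0$ in total variation raises $W_2^2(G_j,P^j)$ by at least $\varepsilon k^{-3}$ and lowers $W_2^2(G_j,H)$ by at most $4k^2\varepsilon$. Since $\lambda/m\le k^{-12}$, the uniform weights are the unique optimum. By Proposition~\ref{prop:run}, the unique optimal plan between $G_j$ and $H$ sends each atom to its $\bar y$. The averaging step therefore returns the points \eqref{eq:local}, and $G_j$ is unchanged.\qed

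\end{document}
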